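# Frequency Locality in Rough Media: The Threshold Is Three Quarters of a Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Windowed Fourier methods for the wave equation rest on frequency locality, the tendency of a plane wave to excite only nearby Fourier modes. Cai et al. justify it for smooth media when the product of contrast, time and frequency is small, and they observe numerically that it survives small jumps. We determine how much regularity it requires at arbitrarily high frequency. Suppose that the squared wave speed lies in $H^s+BV$ with $3/4<s\le 1$, and is either continuous or of small contrast. Then a window of radius of order $Kt^s$ captures the solution at time $t$ to any fixed accuracy, on average over the driving frequencies $|k|\le K$ and uniformly in $K\ge 1/t$. This radius is optimal. Conversely, in every dimension $d\ge2$ we construct a nearly homogeneous medium, Hölder continuous of every order below $3/4$, in which a fixed fraction of the solution moves a distance comparable to $K$ in frequency in arbitrarily short times.

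**Highlights**

- Frequency locality holds beyond the perturbative regime, in media without classical rays.
- Media with small jumps are included.
- The window radius $Kt^s$ is optimal.
- Locality can fail instantaneously at every regularity below $3/4$.

## 1. Introduction

The solution operator of a wave equation in an inhomogeneous medium is a dense matrix in the Fourier basis. It can be stored or learned cheaply if most of its mass lies near the diagonal. The Windowed Fourier Propagator (WFP) of Cai, Qiu, Shu, Wu, Li, Wang and Chen [1] is built on this property. For each driving frequency $k$, it predicts only the coefficients in a window around $k$.

The theorem supporting the WFP is a first-order expansion. It applies to a smooth medium $c^2=1+\epsilon p$ when $\epsilon t|k|\ll1$, so it gives no information at high frequency for a fixed medium and time. The experiments in [1] go further and include a discontinuous inclusion. They raise the question answered here: in which media does frequency locality hold uniformly in the frequency, and how wide must the window be?

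There are two natural guesses. The ray equations contain $\nabla c$, which suggests that one derivative is needed. The first-order formula of [1], averaged over $k$, suggests that half a derivative is enough. We show that the threshold is $3/4$.

### 1.1. Related Works

**Sparse representations of propagators.** For smooth media the propagator is sparse in curvelet frames [5], and Gaussian wave packets give fast solvers [14]. Smith's parametrix [16] works for $C^{1,1}$ coefficients. All of these constructions follow rays.

**Waves in rough media.** Singularities propagate along bicharacteristics for $C^r$ coefficients with $r>1$ [15], and there is a corresponding theorem for defect measures and $C^1$ metrics [4]. In Hölder media, exceptional high-frequency solutions can concentrate at a point [7]. Truncating the coefficient in frequency and working on short time intervals is a standard device for Strichartz estimates [2, 17]. We know of no earlier bound on the typical change of frequency in general media below one derivative.

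**Velocity averaging.** Averaging over velocities gains half a derivative for free transport [11], and a quarter in the presence of a bounded force [10]. Golse and Möller [12] obtain the latter gain for the Wigner equation with a Lipschitz potential. Champagnat and Jabin [8] use averaging along trajectories to construct flows for forces in $H^{3/4}\cap L^\infty$. Our force $\nabla c$ is a full derivative rougher than theirs, and is only a distribution.

**Operator methods.** We use harmonic analysis of operators under phase-space translations [18] and double operator integrals [3]. Cárdenas and Lafleche [6] use such tools to estimate commutators with spectral projections for $C^{1,1/2}$ potentials.

**Acceleration by weak fields.** A random field of size $\delta$ deflects a particle on the time scale $\delta^{-2}$ [13]. Our counterexample does so on the scale $\delta^{-4/3}$, up to logarithms. Its mechanism is Chirikov's accelerator mode [9], which we realize in a static isotropic medium.

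### 1.2. The Method and Contributions

We study the momentum operator in the Heisenberg picture, without constructing a parametrix. The positive result is proved in three steps.

1. **Approximate covariance.** We assume provisionally that the evolution almost commutes with translations and boosts, apart from errors of small trace norm.
2. **Averaging along the true evolution.** Under this assumption, the impulses given by a ripple of the medium at different times are almost orthogonal. This gains almost a quarter of a derivative.
3. **Closure.** If $s>3/4$, the gain reproduces the assumption with a better constant.

The paper makes three contributions.

1. **Locality at all high frequencies.** Theorem 2 bounds the error of the best windowed propagator for media in $H^s+BV$, with no restriction on the product of contrast, time and frequency.
2. **The optimal window.** The required radius is $Kt^s$, and Section 3.2 shows that it cannot be reduced.
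3. **The sharp exponent.** Theorem 9 gives a single medium, of every regularity below $3/4$, in which locality fails. The endpoint $s=3/4$ is not settled here.

***Paper organization.*** Section 2 defines the window error and bounds it from below by rays. Section 3 proves locality above the threshold. Section 4 constructs the counterexample, and Section 5 discusses the results. One comparison lemma is proved in Appendix A.

## 2. The wave equation

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $D=-i\nabla$ and $L=-\nabla\cdot(c^2\nabla)$, where $c$ is bounded above and away from zero. Put $\phi_k=(2\pi)^{-d/2}e^{ik\cdot x}$. The solution of
$$\partial_t^2u+Lu=0,\qquad u(0)=\phi_k,\qquad \partial_tu(0)=0$$
is $u^k(t)=\cos(t\sqrt L)\phi_k$. Its Fourier coefficients satisfy $\sum_n|\hat u^k_n(t)|^2\le1$.

### 2.1. Superposition and the window error

Let $B_K=\{k\in\mathbb Z^d:|k|\le K\}$. The **window error** is
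$$\mathcal E_K(t,r)=\frac1{\#B_K}\sum_{k\in B_K}\ \sum_{|n-k|>r}|\hat u^k_n(t)|^2 .$$
This is the least mean squared error on plane waves that a model with windows of radius $r$ can attain. By superposition, it is also the relative mean squared error on random data in $B_K$ with centred, uncorrelated coefficients of equal variance. Using cubes as windows, as in [1], changes only constants.

We also use a softened version,
$$\mathcal S_K(t,r)=\frac1{\#B_K}\sum_{k\in B_K}\sum_n\min\Big(1,\frac{|n-k|^2}{r^2}\Big)|\hat u^k_n(t)|^2 .$$
For every $\delta>0$,
$$\mathcal E_K(t,r)\le\mathcal S_K(t,r)\le\delta^2+\mathcal E_K(t,\delta r).\tag{1}$$
The average of $|e^{iz\cdot q}-1|^2$ over $|z|\le1/r$ is comparable to $\min(1,|q|^2/r^2)$. Hence, for $K\ge1$,
$$\mathcal S_K(t,r)\asymp K^{-d}\operatorname*{avg}_{|z|\le1/r}\ \sum_{k\in B_K}\big\|[e^{iz\cdot D},\cos(t\sqrt L)]\phi_k\big\|_{L^2}^2 .\tag{2}$$

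### 2.2. Propagation along rays

For smooth $c$, let $(x(t),\xi(t))$ be the Hamiltonian flow of $c(x)|\xi|$ starting at $(x,\xi)$.

**Lemma 1 (Lower Bound by Rays).** *If $c$ is smooth and $t,\rho>0$, then*
$$\liminf_{K\to\infty}\mathcal S_K(t,\rho K)\ge c_d\int_{\Omega}\min\Big(1,\frac{|\xi(t)-\xi|^2}{\rho^2}\Big)dx\,d\xi,\qquad \Omega=\{0<|\xi|<1,\ \xi(2t)\ne\xi\},$$
*where $c_d>0$ depends only on $d$.*

*Proof.* We use the semiclassical calculus and Egorov's theorem [19] with $h=1/K$. Let $U(t)=e^{-it\sqrt L}$, and take $b\in C_c^\infty(\Omega)$ with $0\le b\le1$. The operator $\mathrm{Op}_h(b)$ has norm at most $1+o(1)$. Up to $O(h^\infty)$, its range consists of frequencies in $B_K$. For fixed $\eta$, Egorov's theorem gives
$$[e^{ih\eta\cdot D},U(\pm t)]\,\mathrm{Op}_h(b)=U(\pm t)\,\mathrm{Op}_h(a_\pm)+o(h^{-d/2}),\qquad a_\pm=(e^{i\eta\cdot\xi(\pm t)}-e^{i\eta\cdot\xi})\,b,$$
in Hilbert–Schmidt norm.

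The inner product of these two operators is $\operatorname{Tr}\big(U(2t)\mathrm{Op}_h(a_+\overline{a_-})\big)+o(h^{-d})$. Partition $\operatorname{supp}b$ into small pieces, each disjoint from its image under the flow at time $2t$. Egorov's theorem and cyclicity show that each piece contributes $o(h^{-d})$ to the trace.

Therefore the sum in (2), with $z=h\eta$, is at least $\frac14(2\pi h)^{-d}\big(\int|a_+|^2-o(1)\big)$. Average over $|\eta|\le1/\rho$ using Fatou's lemma, and let $b$ increase to $1_\Omega$. ∎

The following heuristic explains the exponent and is not used in the proofs. A ripple of wavenumber $\lambda$ and height $\lambda^{-s}$ exerts a force $\lambda^{1-s}$. Averaging along a typical segment of length $\tau$ reduces this by $(\lambda\tau)^{-1/2}$. A ray with bounded mean acceleration stays within $1/\lambda$ of a segment for a time $\tau\approx\lambda^{-1/2}$. The effective force is then $\lambda^{3/4-s}$.

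## 3. Energy transfer in rough media

### 3.1. Problem Setup and Preliminaries

Fix $3/4<s\le1$. Write $c^2=1+p$ and set
$$\mathcal N(p)=\inf\big\{\|p_1\|_{H^s}^2+\|p_2\|_{BV}:\ p=p_1+p_2\big\}.$$
This is finite for Hölder media of order greater than $s$, and for piecewise smooth media with Lipschitz interfaces.

Most of the proof takes place on $\mathbb R^d$. In this subsection and in Lemmas 3–8, we assume that $p=p_1+p_2$ with real $p_i\in C_c^\infty(\mathbb R^d)$, and that
$$\|p\|_{L^\infty}\le\epsilon,\qquad\|p_1\|_{H^s}^2+\|\nabla p_2\|_{L^1}\le\mathcal N .$$
Here $\mathcal N>0$ is arbitrary, and $\epsilon\in(0,1/2)$ is a small constant depending only on $d$ and $s$. Let $0<h\le1$ and $v=hD$. Unless stated otherwise, constants are independent of $h$, $p$ and $\mathcal N$. Fix a smooth radial $\varphi$ with $0\le\varphi\le1$, equal to $1$ on the unit ball and supported in the ball of radius $2$.

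**Norms.** Let $\|A\|_\infty$ be the operator norm. For $\alpha=1,2$, put
$$\|A\|_\alpha=\big(\epsilon^2\mathcal N^{-1}h^d\operatorname{Tr}|A|^\alpha\big)^{1/\alpha}.$$
The symbol $O_\alpha(a)$ denotes an operator with $\|\cdot\|_\alpha\le a$, and
$$O_*(a)=O_1(a)+O_2(a).$$
Vectors of operators are treated componentwise. Sums of such balls are convex and weak-$*$ compact, so bounds of this form can be integrated over a parameter.

Since $\|f(x)g(v)\|_{HS}^2=(2\pi h)^{-d}\|f\|_{L^2}^2\|g\|_{L^2}^2$, we have for fixed $g,\tilde g\in C_c^\infty$
$$\|g(v)f(x)\tilde g(v)\|_\alpha\lesssim(\epsilon^2/\mathcal N)^{1/\alpha}\|f\|_{L^\alpha},\qquad\alpha=1,2,\infty.\tag{3}$$
Pairing an operator with itself shows that
$$A=O_2(a)+O_1(b),\quad\|A\|_\infty\le2\quad\Longrightarrow\quad\|A\|_2^2\le a^2+4b.\tag{4}$$

**Translations.** For $y=(y_x,y_v)\in\mathbb R^{2d}$, let $T_y$ be conjugation by $e^{i(y_x\cdot v-y_v\cdot x)/h}$. Thus $T_yx=x+y_x$ and $T_yv=v+y_v$. Write $\delta_y=T_y-1$, and let $\nabla_xA$ and $\nabla_vA$ be the derivatives of $T_yA$ at $y=0$.

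If $m(q,\eta)=\int e^{i(y_x\cdot q+y_v\cdot\eta)}d\mu(y)$ for a finite measure $\mu$, put
$$m(\mathsf D)A=\int T_yA\,d\mu(y).$$
This is the Fourier multiplier $m$ acting on the Weyl symbol of $A$. Its norm is at most the mass of $|\mu|$ for every $\|\cdot\|_\alpha$. By Plancherel's theorem, it is at most $\sup|m|$ for $\|\cdot\|_2$. We write $\operatorname{spec}A$ for the support of the Fourier transform of the Weyl symbol. Finally, set
$$y^t=(y_x+ty_v,\,y_v),\qquad|y|_\tau=|y_x|/\tau+|y_v| .$$

**The truncated evolution.** With $\chi=\varphi(v/8)$, define
$$W[f]=\tfrac12\sum_jv_j\chi f(x)\chi v_j,\qquad W=W[p],\qquad H=\tfrac12|v|^2+W .$$
The operator $H$ is a truncation of $P=\frac12h^2L$. Let $\Phi_tA=e^{itH/h}Ae^{-itH/h}$. The deviations from free motion are
$$V(t):=\Phi_tv-v=-\int_0^t\Phi_{t'}\nabla_xW\,dt',\qquad X(t):=\Phi_tx-x-tv=\int_0^t\big(V(t')+\Phi_{t'}\nabla_vW\big)dt'.\tag{5}$$
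The kernel of $W$ is a Schwartz function. By Duhamel's formula, $e^{itH/h}$ preserves the Schwartz space, and the kernels of $V(t)$ and $X(t)$ are Schwartz functions depending smoothly on $t$.

### 3.2. Main Result

**Theorem 2 (Frequency Locality in Rough Media).** *Let $d\ge1$ and $3/4<s\le1$. There are $\epsilon,C>0$, depending only on $d$ and $s$, such that the following holds for $c^2=1+p$ on $\mathbb T^d$.*

*(a) If $\|p\|_{L^\infty}\le\epsilon$, then for all $0<t\le1$, $K\ge1/t$ and $1\le r\le K$,*
$$\mathcal E_K(t,r)\le C\,\mathcal N(p)\left[\Big(\frac{Kt^s}r\Big)^2+\frac{Kt}r\right].\tag{6}$$

*(b) If $c$ is continuous and positive and $\mathcal N(p)<\infty$, then (6) holds without smallness of $p$, with $C\mathcal N(p)$ replaced by a constant depending on $c$, $d$ and $s$.*

Thus a window of radius $AKt^s$, with $A\ge1$, has error $O(1/A)$ however large $K$ is.

This radius is optimal. For large integers $m$, take $c=1+m^{-s}\cos(mx_1)$ and $t=1/m$, so that $\mathcal N(p)$ is bounded. Consider the rays with $mx_1\in[\frac14,\frac34]$ modulo $2\pi$, $\xi_1\ge0$ and $\frac12\le|\xi|<1$. Up to time $2t$, the phase $mx_1$ stays within $o(1)$ of $[\frac14,\frac{11}4]$. Hence $\dot\xi_1=m^{1-s}|\xi|\sin(mx_1)\gtrsim m^{1-s}$. By Lemma 1 and (1), there is $\delta>0$ independent of $m$ such that $\mathcal E_K(t,\delta Kt^s)\ge\delta$ for all large $K$.

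### 3.3. Proof of Theorem 2

Free motion satisfies $T_y\Phi_t=\Phi_tT_{y^t}$. The first lemma expresses the failure of this identity through $X$ and $V$.

**Lemma 3 (Covariance Formula).** *Given $t$, $y$ and $a,b>0$, there are bilinear maps $\mathcal B_1,\mathcal B_2$ on bounded operators such that*
$$\|\mathcal B_i(A,B)\|_\alpha\le C_d\|A\|_{\alpha_1}\|B\|_{\alpha_2}\qquad(1/\alpha=1/\alpha_1+1/\alpha_2),$$
*and, whenever $\operatorname{spec}A\subset\{|q|\le a,\ |\eta|\le b\}$,*
$$T_y\Phi_tA-\Phi_tT_{y^t}A=a\,\mathcal B_1\big(A,\delta_yX(t)\big)+b\,\mathcal B_2\big(A,\delta_yV(t)\big).$$

*Proof.* Write $T_y\Phi_tA=U_1^*AU_1$ and $\Phi_tT_{y^t}A=U_2^*AU_2$ with unitary $U_i$, and let $U=U_1U_2^*$. The left side equals $U_1^*[A,U]U_2$. The same computation for $x$ and $v$ gives
$$U_1^*[x,U]U_2=\delta_yX(t),\qquad U_1^*[v,U]U_2=\delta_yV(t).$$
Put $Z=(ax,bv)$. By Hölder's inequality, it suffices to write $[A,U]$ as an integral, of total mass at most $C_d$, of products of a unitary conjugate of $A$ and a unitary conjugate of $[Z,U]$.

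Let $S_wB=e^{iw\cdot Z}Be^{-iw\cdot Z}$. Choose $\psi(\xi)=\int e^{iw\cdot\xi}\check\psi(w)dw$ in $C_c^\infty(\mathbb R^{2d})$, equal to $1$ for $|\xi|\le2$. Put $B^\circ=\int\check\psi(w)S_wB\,dw$. Then
$$U-U^\circ=-i\int\!\!\int_0^1\check\psi(w)\,S_{\theta w}\big(w\cdot[Z,U]\big)\,d\theta\,dw,$$
so $[A,U-U^\circ]$ has the required form.

For the remaining term, write
$$(e^{i\zeta\cdot\xi}-1)\psi(\zeta)\psi(\xi)=\xi\cdot\iint e^{i(w'\cdot\zeta+w\cdot\xi)}k(w',w)\,dw'dw,$$
where $k$ is a Schwartz vector field depending only on $d$. Let $T'_{w'}$ be the translation $Z\mapsto Z+w'$. We claim that for all bounded $A$ and $B$,
$$\Big[\int\check\psi(w')T'_{w'}A\,dw',\ B^\circ\Big]=i\iint(\nabla_w\cdot k)\,(S_wB)(T'_{w'}A)\,dw'dw .$$
Suppose first that $A=e^{i\zeta\cdot Z}$ and that $B$ is a Weyl operator. Then $[Z,B]=\xi B$ for some $\xi\in\mathbb R^{2d}$, and $AB=e^{i\zeta\cdot\xi}BA$. The claim is then the definition of $k$. Both sides are separately weak-$*$ continuous, and Weyl operators span a weak-$*$ dense subspace, so the claim holds in general.

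For our $A$, the first entry of the commutator is $A$ itself. Taking $B=U$ and integrating by parts gives
$$[A,U^\circ]=\iint k\cdot\big(S_w[Z,U]\big)(T'_{w'}A)\,dw'dw .\qquad∎$$

We now state the bootstrap hypothesis.

**Definition 3.1.** *Property $\mathrm H(T,\kappa)$ holds if, for all $0<\tau\le1$, $0\le t\le\min(\tau,T)$ and $|y|_\tau\le1$,*
$$\delta_yV(t)=O_2\big(\kappa\tau^{3/4}|y|_\tau^{1/4}\big)+O_*(\kappa\tau),$$
$$\tau^{-1}\delta_yX(t)=O_\infty(\kappa|y_v|)+O_2\big(\kappa\tau^{3/4}|y|_\tau^{1/4}\big)+O_*(\kappa\tau).$$

Let $R\ge2$ be an integer to be chosen, and put $\kappa=R^{-2}$. For dyadic $\lambda\ge R^2$, set
$$\Lambda_n=R^n,\qquad\tau_n=\Lambda_n/\lambda,\qquad a_n=\lambda^{-1/4}\tau_n^{1/2}=\tau_n^{3/4}\Lambda_n^{-1/4}.$$
Let $n_*$ be the first index with $\tau_{n_*}>\lambda^{-1/2}$. Then $1\le n_*\le\log_2\lambda$ and $\tau_{n_*}\le1$. For $0\le n\le n_*$, put
$$\Gamma_n=\{2^{-1-n/n_*}\lambda\le|q|\le2^{1+n/n_*}\lambda\}.$$
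Let $\mathcal G_n$ be the set of sums $G=\sum_MG_M$, over dyadic $1\le M\le\lambda$, with
$$\operatorname{spec}G_M\subset\Gamma_n\times\{|\eta|\le2M\Lambda_n\},\qquad\|G_M\|_2\le a_n/M .$$
This set is convex and weakly compact. Since $a_{n+1}=R^{1/2}a_n$, the next lemma expresses square-root cancellation among $R$ terms.

**Lemma 4 (One Step of Averaging).** *Assume $\mathrm H(T,\kappa)$ and $n<n_*$. Let $t_j=t_0+j\tau_n$ with $0\le t_0\le\tau_n$, where $j$ runs over a subset of $\{0,\dots,R-1\}$ on which $t_j\le T$. If $G^j\in\mathcal G_n$, then*
$$S:=\sum_j\Phi_{t_j}G^j\in C_0\,\mathcal G_{n+1}+O_*\big(C_R\,\tau_n(\log\lambda)^{C}\big).$$
*The constants $C_0\ge1$ and $C$ depend only on $d$.*

*Proof.* Drop the index $n$ from $\tau_n$, $\Lambda_n$ and $a_n$. In this proof, only constants written $C_R$ depend on $R$, and $e$ denotes any quantity bounded by $C_R\tau(\log\lambda)^C$. Since $n<n_*$,
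$$\Lambda a^2=\lambda^{1/2}\tau^2\le\tau .\tag{7}$$

*Step 1: translations.* Let $B=G^j_M$, $t=t_j$ and $w(y)=1+\Lambda|y|_\tau$. We claim that for every $y$,
$$T_y\Phi_tB-\Phi_tT_{y^t}B=O_2\big(C\kappa R\Lambda|y_v|\,a/M\big)+O_*\big(C_R\,w(y)\tau\big).\tag{8}$$
Cut $y$ into $\lceil|y|_{R\tau}\rceil\le w(y)$ equal parts, and apply $\mathrm H(T,\kappa)$ at the scale $R\tau$ to each. This gives
$$\delta_yV(t)=O_2(Rwa)+O_*(Rw\tau),\qquad\frac{\delta_yX(t)}{R\tau}=O_\infty(\kappa|y_v|)+O_2(Rwa)+O_*(Rw\tau).$$

Next split $B$ according to whether its singular values are at most $1/(M\Lambda)$ or larger. Apply the multiplier $\varphi(q/4\lambda)\varphi(\eta/2M\Lambda)$, which fixes $B$, to both parts. We obtain $B=B'+B''$, with $\operatorname{spec}B'\subset\{|q|\le8\lambda,\ |\eta|\le4M\Lambda\}$ and
$$\|B'\|_\infty\le\frac C{M\Lambda},\qquad\|B'\|_2\le\frac aM,\qquad\|B''\|_1\le CM\Lambda\|B\|_2^2\le C\tau .$$
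The contribution of $B''$ to (8) is $O_1(C\tau)$. For $B'$ we use Lemma 3, which produces three kinds of terms.

- The $O_\infty$ part of $\delta_yX$, paired with $\|B'\|_2$, gives the first term of (8).
- The $O_2$ parts, paired with $\|B'\|_2$, give $O_1(C_Rw\Lambda a^2)$. By (7), this is $O_1(C_Rw\tau)$.
- The $O_*$ parts, paired with $\|B'\|_\infty$, give $O_*(C_Rw\tau)$.

This proves (8). Integrate it against the measure $\mu$ of a multiplier $m$, and put $m_t(q,\eta)=m(q,\eta+tq)$. The result is
$$m(\mathsf D)\Phi_tB=\Phi_t\,m_t(\mathsf D)B+O_2\Big(\frac{C\kappa Ra}M\int\Lambda|y_v|\,d|\mu|\Big)+O_*\Big(C_R\tau\int w\,d|\mu|\Big).\tag{9}$$

*Step 2: localization in $q$.* Choose $0\le\psi(q)\le1$, equal to $1$ on $\Gamma_n$ and supported in $\Gamma_{n+1}$, with $k$-th derivatives $O((n_*/\lambda)^k)$. Its measure is supported on $y_v=0$, and $\int w\,d|\mu|\le C(\log\lambda)^C$. Summing (9) over $j$ and $M$ gives
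$$S=\psi(\mathsf D)S+O_*(e).\tag{10}$$

*Step 3: orthogonality.* Choose $0\le\psi_0\le1$ in $C_c^\infty(\{1/8<|q|<8\})$, equal to $1$ for $1/4\le|q|\le4$. Let
$$m^{j,M}(q,\eta)=\psi_0(q/\lambda)\,\varphi\Big(\frac{\eta-t_jq}{2M\Lambda}\Big).$$
Then $m^{j,M}_{t_j}=1$ on $\operatorname{spec}G^j_M$. The measure of $m^{j,M}$ is a sheared product kernel, with $\int\Lambda|y_v|\,d|\mu|\le C$ and $\int w\,d|\mu|\le CR$. By (9),
$$\Phi_{t_j}G_M^j=m^{j,M}(\mathsf D)\Phi_{t_j}G^j_M+O_2(C\kappa Ra/M)+O_*(e).$$
The supports of $m^{j,M}$ and $m^{j',M}$ are disjoint when $|j-j'|>64M$. By Plancherel's theorem, the sum over $j$ of the first terms on the right is $O_2(C(MR)^{1/2}a/M)$. Summing over $M$ and using $\kappa R^2=1$, we get
$$S=O_2(Ca_{n+1})+O_*(e).\tag{11}$$

*Step 4: decay in $\eta$.* Let $P_{M'}$ be the multiplier $\varphi(\eta/(M'R\Lambda))$, with $M'\ge8$. Its measure satisfies $\int\Lambda|y_v|\,d|\mu|\le C/(M'R)$. If $M\le M'R/4$, then $|\eta+t_jq|\le M'R\Lambda$ on $\operatorname{spec}G_M^j$, so (9) gives
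$$(1-P_{M'})\Phi_{t_j}G^j_M=O_2\big(C\kappa a/(MM')\big)+O_*(e).$$
For each $j$, the components with $M>M'R/4$ have total norm at most $8a/(M'R)$. Hence
$$(1-P_{M'})S=O_2(Ca_{n+1}/M')+O_*(e).\tag{12}$$
By (11), this also holds for $1\le M'<8$.

*Step 5: assembly.* Write
$$S=P_1S+\sum_{2\le M\le\lambda/2}(P_M-P_{M/2})S+(1-P_{\lambda/2})S .$$
The last term is $O_*(e)$, by (12) and $a/\lambda\le\tau$. The term with index $M$ is $O_2(Ca_{n+1}/M)+O_*(e)$, and it is fixed by $P_{2M}$. Applying $\psi(\mathsf D)P_{2M}$ to its $O_2$ part gives a component of index $2M$ for $C_0\mathcal G_{n+1}$. Together with (10), this proves the lemma. ∎

We now put $\gamma=(s-3/4)/3$ and fix $R$ so that $R^\gamma\ge C_0$. From here on, constants may depend on $R$, and hence on $d$ and $s$.

**Lemma 5 (Averaging Along the Evolution).** *Assume $\mathrm H(T,\kappa)$. Let $\operatorname{spec}A\subset\Gamma_0\times\mathbb R^d$ and $\|A\|_2+\|\nabla_vA\|_2\le\lambda^{1/4}$. If $R^2/\lambda\le\tau\le1$ and $0\le t\le\min(\tau,T)$, then*
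$$I(t):=\int_0^t\Phi_{t'}A\,dt'=G+O_*(C\lambda^{2\gamma}\tau),$$
*where $\|G\|_2\lesssim\tau^{3/4}$ and $\|\delta_yG\|_2\lesssim\lambda^\gamma\tau^{3/4}|y|_\tau^{1/4}$ for all $y$.*

*Proof.* We first show that for $1\le n\le n_*$ and $t\le\min(\tau_n,T)$,
$$I(t)\in CC_0^n\Big[\mathcal G_n+O_*\big(Cn\tau_n(\log\lambda)^C\big)\Big].\tag{13}$$
A dyadic decomposition in $\eta$ gives $\tau_0A\in C\mathcal G_0+O_*(C\tau_0)$. For $n=1$, apply Lemma 4 inside the average
$$I(t)=\frac1{\tau_0}\int_0^{\tau_0}\ \sum_{j\ge0:\ t_0+j\tau_0\le t}\Phi_{t_0+j\tau_0}(\tau_0A)\,dt_0 .$$
To pass from $n$ to $n+1$, apply Lemma 4 to the $\mathcal G_n$ parts of
$$I(t)=\sum_{0\le j\tau_n<t}\Phi_{j\tau_n}I\big(\min(\tau_n,t-j\tau_n)\big).$$
The old errors add by the triangle inequality, because $\Phi_t$ preserves every norm. This proves (13).

Suppose that $\tau\le\tau_{n_*}$. Take the least $n$ with $\tau_n\ge\tau$, and let $G$ be the first part of (13). We have $C_0^n\le\Lambda_n^\gamma\le\lambda^\gamma$, so $\|G\|_2\lesssim\Lambda_n^\gamma a_n\lesssim\tau^{3/4}$. On $\operatorname{spec}G_M$ we have $|y_x\cdot q+y_v\cdot\eta|\le4M\Lambda_n|y|_\tau$. Therefore
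$$\|\delta_yG\|_2\lesssim\lambda^\gamma\sum_M\frac{a_n}M\big(M\Lambda_n|y|_\tau\big)^{1/4}\lesssim\lambda^\gamma\tau^{3/4}|y|_\tau^{1/4}.$$

Suppose instead that $\tau>\tau_{n_*}$. Since $a_{n_*}\le\tau_{n_*}$, the whole right side of (13) with $n=n_*$ is $O_*(C\lambda^{2\gamma}\tau_{n_*})$. Divide $[0,t]$ into at most $2\tau/\tau_{n_*}$ intervals of length at most $\tau_{n_*}$, and take $G=0$. ∎

**Lemma 6 (Change of Momentum).** *If $\epsilon$ is small enough, then for $0\le t\le1$,*
$$V(t)=O_2(Ct^s)+O_1(Ct).$$

*Proof.* We first show that $\mathrm H(T,\kappa)$ implies $\mathrm H(T,C\epsilon)$. Fix $\tau$, $t$ and $y$ as in Definition 3.1. Call an operator *admissible* if it is
$$O_2\big(C\epsilon\tau^{3/4}|y|_\tau^{1/4}\big)+O_*(C\epsilon\tau).$$
Put $\mathcal A[f]=(\nabla_xW[f],\ \tau^{-1}\nabla_vW[f])$. By (5), it suffices to show that $\delta_y\int_0^t\Phi_{t'}\mathcal A[p]\,dt'$ is admissible, apart from a term $O_\infty(C\epsilon|y_v|)$ in its second component.

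Let $\mu$ be the dyadic number in $[R^2/\tau,2R^2/\tau)$. With $f_{\le\lambda}=\varphi(D/\lambda)f$ and $f_\lambda=f_{\le\lambda}-f_{\le\lambda/2}$, split
$$p=\sum_{\lambda>\mu}(p_1)_\lambda+\big(p_2-(p_2)_{\le\mu}\big)+p_{\le\mu}.$$

*High frequencies of $p_1$.* By (3), the operator $A=\mathcal A[(p_1)_\lambda]$ satisfies
$$\|A\|_2+\|\nabla_vA\|_2\lesssim\epsilon\lambda^{1-s}=\epsilon\lambda^{-3\gamma}\lambda^{1/4}.$$
Apply Lemma 5 and sum over $\lambda>\mu$. The time integral of this part is $G+O_*(C\epsilon\tau)$, where $\delta_yG$ is admissible and
$$\|G\|_2\lesssim\epsilon\mu^{-3\gamma}\tau^{3/4}\lesssim\epsilon\tau^s .\tag{14}$$

*High frequencies of $p_2$.* For $f=p_2-(p_2)_{\le\mu}$ we have $\|\nabla f\|_{L^1}+\mu\|f\|_{L^1}\lesssim\mathcal N$. By (3), the time integral of this part is $O_1(C\epsilon\tau)$.

*Low frequencies.* Write $\tau\mathcal A[p_{\le\mu}]=(A^x,A^v)$. By (3) and Bernstein's inequality, for each $k\ge0$,
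$$\|\nabla_v^kA^x\|_\infty+\|\nabla_v^kA^v\|_\infty\lesssim\epsilon,\qquad\nabla_v^kA^x=O_2(C\epsilon\tau^s)+O_1(C\epsilon\tau).\tag{15}$$
The second bound also holds for $\tau\nabla_xA^x$, and $\tau\nabla_xA^v=\nabla_vA^x$. For $A\in\{A^x,A^v\}$ and $t'\le t$, write
$$\delta_y\Phi_{t'}A=\Phi_{t'}\delta_{y^{t'}}A+\big(T_y\Phi_{t'}-\Phi_{t'}T_{y^{t'}}\big)A .$$
We have $|y^{t'}|_\tau\le2|y|_\tau$. By the derivative bounds just stated, the first term is admissible, apart from $O_\infty(C\epsilon|y_v|)$ when $A=A^v$.

For the second term, decompose $A=\sum_MA_M$ dyadically in $\eta$. Then $\operatorname{spec}A_M\subset\{|q|\le2\mu,\ |\eta|\le2M\}$, and $A_M$ satisfies the bounds (15) for $k=0$ with an extra factor $M^{-2}$. Apply Lemma 3 and $\mathrm H(T,\kappa)$, recalling that $\mu\tau\lesssim1$. The $O_2$ and $O_*$ parts of $\delta_yX$ and $\delta_yV$, paired with $\|A_M\|_\infty$, have an admissible sum. The $O_\infty$ part of $\delta_yX$ gives $O_\infty(C\epsilon|y_v|)$ when $A=A^v$. When $A=A^x$, we pair it with the second bound in (15), and the result is admissible. Integrating against $dt'/\tau$ proves $\mathrm H(T,C\epsilon)$.

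*Continuity in $T$.* Let $C_*$ denote constants that may depend on $p$, $\mathcal N$ and $h$. By the smoothness noted after (5), for $t'\le1$,
$$\|\delta_y\dot V(t')\|_2\le C_*|y|,\qquad\|\delta_y(\dot X(t')-\nabla_vW)\|_2\le C_*t'|y|.$$
Moreover, $\delta_y\nabla_vW=O_\infty(C\epsilon|y_v|)+O_2(C_*|y_x|)$. Consider a subinterval of $[0,\tau]$ of length at most $\Delta$. On it, $\delta_yV$ and $\tau^{-1}\delta_yX$ change by $O_2(C_*\Delta^{1/4}\tau^{3/4}|y|_\tau)$, plus $O_\infty(C\epsilon|y_v|)$ for the latter.

Choose $\epsilon$ with $C\epsilon\le\kappa/2$, and then $\Delta$ with $C_*\Delta^{1/4}\le\kappa/2$. We obtain
$$\mathrm H(T,\kappa/2)\ \Longrightarrow\ \mathrm H(T+\Delta,\kappa)\ \Longrightarrow\ \mathrm H(T+\Delta,\kappa/2).$$
Since $\mathrm H(0,\kappa/2)$ is trivial, $\mathrm H(1,\kappa)$ holds.

Finally, take $\tau=t$ in the decomposition of $p$ above. The bound on $V(t)$ follows from (14), (15) and the estimate for $p_2$, because $t\le t^s$. ∎

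It remains to pass from $e^{itH/h}$ to the wave propagator. The next lemma is a standard use of double operator integrals [3].

**Lemma 7 (From the Group to Other Functions).** *Let $Q_1,Q_2$ be self-adjoint. Let $J$ be bounded, map the domain of $Q_2$ into that of $Q_1$, and have $Q_1J-JQ_2$ Hilbert–Schmidt. If $F\in C_c^\infty(\mathbb R)$ satisfies $|F|\lesssim1$ and $|F'|\lesssim t/h$, then*
$$\|F(Q_1)J-JF(Q_2)\|_2\lesssim\sup_{0\le t'\le t}\|e^{it'Q_1/h}J-Je^{it'Q_2/h}\|_2 .$$

*Proof.* Left multiplication by $Q_1$ and right multiplication by $Q_2$ are commuting self-adjoint operators on the Hilbert–Schmidt class. Let $\mathfrak m$ be their joint spectral measure for the vector $Q_1J-JQ_2$. Duhamel's formula and Fourier inversion give
$$\|f(Q_1)J-Jf(Q_2)\|_2^2=\int\Big|\frac{f(E)-f(E')}{E-E'}\Big|^2d\mathfrak m(E,E')$$
for $f(E)=e^{it'E/h}$ and for $f=F$. The conclusion follows from
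$$|F(E)-F(E')|^2\lesssim\min\Big(1,\frac{t^2|E-E'|^2}{h^2}\Big)\lesssim\frac1t\int_0^t|e^{it'E/h}-e^{it'E'/h}|^2dt'.\qquad∎$$

**Lemma 8 (Removal of the Truncation).** *Let $\chi_0(v)$ be $\varphi(v)$ or $\varphi(v)-\varphi(2v)$. Fix $\theta\in C_c^\infty(-1,3)$ with $\theta(|v|^2/2)=1$ near $\operatorname{supp}\chi_0$. Let $h\le t\le1$, and let $F\in C_c^\infty(-1,3)$ satisfy $|F|\lesssim1$ and $|F'|\lesssim t/h$. If $\epsilon$ is small enough, then*
$$\|(1-\theta(P))\chi_0(v)\|_2^2\lesssim h,\qquad\|F(P)-F(H)\|_2^2\lesssim t .$$

The proof is in Appendix A.

*Proof of Theorem 2.* We begin on $\mathbb R^d$, and write $\mathcal C=\cos(t\sqrt L)$ and $J=e^{iz\cdot D}=e^{iz\cdot v/h}$. For $t'\le t$, Duhamel's formula and Lemma 6 give
$$\Phi_{t'}J-J=O_2(Ct^s|z|/h)+O_1(Ct|z|/h).$$
Let $F(E)=\theta(E)\cos(t\sqrt{2E}/h)$. We use two choices of cutoffs:

- $h=t$ and $\chi_0=\varphi$;
- $h<t$ and $\chi_0(v)=\varphi(v)-\varphi(2v)$, with $\theta$ supported in $(1/16,3)$.

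In both cases $|F|\lesssim1$ and $|F'|\lesssim t/h$. By (4) and Lemma 7,
$$\|[J,F(H)]\|_2^2\lesssim t^{2s}|z|^2/h^2+t|z|/h .$$
By Lemma 8, $(\mathcal C-F(H))\chi_0(v)=O_2(Ct^{1/2})$. Since $J$ commutes with $\chi_0(v)$, undoing the normalization of the trace gives
$$\|[J,\mathcal C]\chi_0(hD)\|_{HS}^2\lesssim\mathcal Nh^{-d}\big(t^{2s}|z|^2/h^2+t|z|/h+t\big).$$
For $h=2^{-j}t$, $j\ge0$, these cutoffs form a partition of unity. Summing geometric series, we obtain for $K\ge1/t$
$$\|[J,\mathcal C]\langle D/K\rangle^{-d-2}\|_{HS}^2\lesssim\mathcal NK^d\big(t^{2s}K^2|z|^2+tK|z|+t\big).\tag{16}$$

(a) We may assume that $p_1$ and $p_2$ are smooth on $\mathbb T^d$. Indeed, mollification does not increase the relevant norms. The mollified operators converge in the strong resolvent sense, so each $u^k(t)$ converges in $L^2$.

Choose $\varrho\in C_c^\infty(\mathbb R^d)$ with $0\le\varrho\le1$ and $\varrho=1$ on $[-10,20]^d$. Apply (16) to the medium $1+\varrho p$, for which we may take $\mathcal N\lesssim\|p_1\|_{H^s}^2+\|p_2\|_{BV}$. Let $|z|\le1/r\le1$. By finite speed of propagation, $[J,\mathcal C](\varrho\phi_k)$ agrees on $[0,2\pi]^d$ with the periodic function in (2). The map
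$$(b_k)_{k\in B_K}\longmapsto\langle D/K\rangle^{d+2}\Big(\varrho\sum_kb_k\phi_k\Big)$$
is bounded from $\ell^2(B_K)$ to $L^2(\mathbb R^d)$, uniformly in $K\ge1$. Hence the sum in (2) is at most a constant times the left side of (16). Since $t\le Kt/r$, inequality (6) follows from (1), (2) and (16).

(b) Choose $\delta>0$ such that $|c^2(x)/c^2(x_0)-1|\le\epsilon/2$ whenever $|x-x_0|\le4\delta$. This persists, with $\epsilon$ in place of $\epsilon/2$, under a fine mollification. Cover the torus by finitely many balls $B(x_0,\delta)$. For each ball, take $\varrho$ equal to $1$ on $B(x_0,3\delta)$ and supported in $B(x_0,4\delta)$. Repeat the argument of (a) on $B(x_0,\delta)$, with the medium
$$c^2(x_0)\big[1+\varrho\,\big(c^2/c^2(x_0)-1\big)\big].$$
Here (16) is applied at time $c(x_0)t$, with $K\max(1,1/c(x_0))$ in place of $K$. This works when $t\le t_*$ and $1/r\le t_*$, for some $t_*>0$ depending on $c$. In the remaining cases $Kt/r\ge t_*$, and the bound follows from $\mathcal E_K\le1$. ∎

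## 4. Loss of locality below the threshold

### 4.1. Problem Setup and Preliminaries

Let $d\ge2$. The notation of this section is independent of Section 3. We write points as $(x,z,x'')$ with $x,z\in\mathbb R$, and describe the medium by $\mathfrak n=c^{-2}$, which will depend only on $(x,z)$.

The medium consists of layers at distance $N$, each filled with faint parabolic stripes. A ray receives a kick where it is tangent to the stripes. We arrange that a fixed proportion of rays gain slope $1/N$ at every layer.

For $k\in(1,2)$, define $\vartheta(k)\in(0,\pi)$ by $2\cos\vartheta=2-k$. If $\gamma_0>0$ is small, the set
$$\mathcal K=\{k\in(1,2):\ |e^{ij\vartheta(k)}-1|\ge\gamma_0j^{-2}\text{ for all }j\ge1\}$$
has positive measure. Fix a density point $k_0\in\mathcal K$. Then $\mathcal I=\{\beta\in[1,1.1]:\beta k_0\in\mathcal K\}$ contains $1$ and has positive measure.

Choose a smooth real $1$-periodic $f$ of mean zero with
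$$f(Y)=1-k_0Y\qquad(|Y|\le1/4).$$
There is a smooth real $1$-periodic $\psi$ such that
$$f(Y)=\int_{\mathbb R}\psi'(Y-\sigma^2/2)\,d\sigma .$$
Indeed, this transform multiplies the $j$-th Fourier coefficient of $\psi'$ by $|j|^{-1/2}e^{-i\pi\operatorname{sgn}(j)/4}$.

Choose $A\in C_c^\infty(-1,1)$ with $A(\omega)=(1+\omega^2)^{-2}$ for $|\omega|\le1/2$. For a large integer $N$, put $\ell=\sqrt N/\log N$ and $\nu=\ell^2/N$, and define
$$\mathfrak n_N(x,z)=1+\frac2{N\ell}\sum_{j\in\mathbb Z}A\Big(\frac{z-jN}{\ell^2}\Big)\,\psi\Big(x-\frac{(z-jN)^2}{2\ell^2}\Big).\tag{17}$$
The layers $|z-jN|\le\ell^2$ occupy a fraction $2\nu=o(1)$ of space, and
$$\|\mathfrak n_N-1\|_{C^1}\lesssim N^{-3/2}\log N .\tag{18}$$

Along a ray, $E=c|\xi|$ and $\xi''$ are conserved. Put $E_0^2=E^2-|\xi''|^2$, $\beta=E^2/E_0^2$ and $\zeta=\xi_x/E_0$. When $d=2$ we have $\beta=1$. As long as $\xi_z>0$, the ray equations are
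$$\frac{dx}{dz}=\frac\zeta{\sqrt{\mathfrak n^\beta-\zeta^2}},\qquad\frac{d\zeta}{dz}=\frac{\partial_x\mathfrak n^\beta}{2\sqrt{\mathfrak n^\beta-\zeta^2}},\qquad\mathfrak n^\beta=1+\beta(\mathfrak n_N-1).\tag{19}$$
Between layers, a ray projects to a line $x=x_0+w(z-jN)$. Relative to layer $j$ and a reference slope $\omega$, we give this line the coordinates
$$Y=x_0+\ell^2(\omega w-\omega^2/2)\pmod1,\qquad u=N(w-\omega).\tag{20}$$

### 4.2. Main Result

**Theorem 9 (Instantaneous Loss of Locality).** *Let $d\ge2$. There are $\rho_0,c_0>0$, depending only on $d$, with the following property. For every $\epsilon>0$ there is a medium $c^2=1+p$ on $\mathbb T^d$ with*
$$\|p\|_{L^\infty}\le\epsilon,\qquad p\in\bigcap_{0<s<3/4}C^s(\mathbb T^d),$$
*and there are $t_j\to0$ and $K_j\ge1/t_j$ such that*
$$\mathcal E_{K_j}(t_j,\rho_0K_j)\ge c_0\quad\text{for all }j.$$

This medium also lies in $H^s$ for every $s<3/4$. By contrast, under the hypotheses of Theorem 2, $\sup_{K\ge1/t}\mathcal E_K(t,\rho K)=O(t)$ as $t\to0$ for every fixed $\rho>0$.

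### 4.3. Proof of Theorem 9

**Lemma 10 (Crossing One Layer).** *For $|\omega|\le1/4$, $|u|\le1$ and $\beta\in[1,1.1]$, the map from the incoming line to the outgoing line is*
$$(Y,u)\longmapsto\big(Y,\ u+\beta f(Y)\big)+O(N^{-1/2}).$$
*The error bound holds for every fixed number of derivatives in $(Y,u,\omega)$. The Jacobian in $(Y,u)$ is $1+O(1/N)$. Inside the layer, the slope of the ray is $\omega+O(1/N)$.*

*Proof.* Take $j=0$, and use $\tau=z/\ell^2-\omega\in[-2,2]$ as the independent variable. Along the ray, define $y$ and $u$ by
$$y=x-\ell^2(\omega\tau+\omega^2/2),\qquad\frac\zeta{\sqrt{1-\zeta^2}}=\omega+\frac uN .$$
Outside the layer, $u$ agrees with (20) and $y=Y+\nu u\tau$. The argument of $\psi$ in (17) is $y-\ell^2\tau^2/2$. For bounded $u$, the system (19) becomes
$$\frac{dy}{d\tau}=\nu u+O(\ell/N),\qquad\frac{du}{d\tau}=\ell\beta\,\tilde A(\tau,\omega)\,\psi'(y-\ell^2\tau^2/2)+O(\ell/N).$$
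Here $\tilde A=(1+\omega^2)^2A(\omega+\tau)$, so $\tilde A(0,\omega)=1$. These errors, and those below, are uniform with their derivatives in $(y,u,\omega)$ at fixed $\tau$.

Let
$$G(y,\tau,\omega)=\ell\beta\int_{-2}^\tau\tilde A(\tau',\omega)\,\psi'(y-\ell^2\tau'^2/2)\,d\tau',\qquad G_0=\beta f(y)1_{\tau>0}.$$
We claim that
$$G=G_0+O\big((1+\ell|\tau|)^{-1}\big),\qquad G(y,2,\omega)=\beta f(y)+O(\ell^{-2}).\tag{21}$$
For the first estimate, write $\tilde A=1+\tau'b(\tau',\omega)$ with $b$ smooth. One integration by parts shows that the term containing $b$ is $O(1/\ell)$. In the other term, substitute $\sigma=\ell\tau'$ and use $\int_S^\infty\psi'(y-\sigma^2/2)\,d\sigma=O(1/(1+S))$ for $S\ge0$. The second estimate is stationary phase for each Fourier mode of $\psi'$, since $\tilde A$ has compact support in $(-2,2)$.

In the variables $y$ and $\tilde u=u-G$, the system has bounded coefficients:
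$$\frac{dy}{d\tau}=\nu(\tilde u+G)+O(\ell/N),\qquad\frac{d\tilde u}{d\tau}=-\nu\,(\partial_yG)(\tilde u+G)+O(\ell/N).$$
Replace $G$ by $G_0$ and drop the errors. By (21), the integral in $\tau$ of the resulting change in the vector field is
$$O(\nu\ell^{-1}\log\ell+\ell/N)=O(N^{-1/2}).$$
In the simplified system, $u_0=\tilde u+G_0$ is constant on each side of $\tau=0$, and $dy/d\tau=\nu u_0$. At $\tau=0$ we have $y=Y$, and $u_0$ jumps by $\beta f(Y)$. Apply Gronwall's inequality to the system and to its variational equations, and use the second estimate in (21) at $\tau=2$. This shows that $u$ stays bounded and gives the stated map.

Finally, (19) is Hamiltonian and preserves $dx\wedge d\zeta$. Outside the layer, this form equals $N^{-1}(1+w^2)^{-3/2}dY\wedge du$. Since $w$ changes by $O(1/N)$, the Jacobian is $1+O(1/N)$. ∎

An error of size $N^{-1/2}$ cannot simply be summed over a number of layers comparable to $N$. We remove it by one step of a normal form.

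**Lemma 11 (Persistence of the Acceleration).** *There are $r_1,c_1>0$ such that the following holds for all large $N$. Let $\beta\in\mathcal I$ and $Y_\beta=(\beta-1)/(\beta k_0)$. Suppose that a ray approaches a layer with*
$$|Y-Y_\beta|\le r_1,\qquad|u|\le r_1$$
*relative to some $\omega\in N^{-1}\mathbb Z$ with $|\omega|\le1/8$. Then for $j\le c_1N$, its slope during and after the $j$-th crossing is $\omega+j/N+O(1/N)$.*

*Proof.* At each new layer we increase the reference slope by $1/N$. By (20), an outgoing line $(Y,u)$ then has the incoming coordinates
$$u'=u-1,\qquad Y'=Y+N\omega+u+\ell^2N^{-2}(u-\tfrac12)\equiv Y+u'+O(1/N)\pmod1 .$$
We have $0\le Y_\beta\le1/10$, and $\beta f(Y)-1=-\beta k_0(Y-Y_\beta)$ for $|Y|\le1/4$. Without the errors, a full step therefore acts on $(Y-Y_\beta,u)$ near the origin by the matrix
$$\begin{pmatrix}1-\beta k_0&1\\-\beta k_0&1\end{pmatrix}.$$
This matrix is conjugate to the rotation $\mathcal R_\vartheta$ with $\vartheta=\vartheta(\beta k_0)$. The conjugating matrix and its inverse are bounded uniformly in $\beta$.

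Call the new coordinate $X$. By Lemma 10, on a fixed small disc $|X|\le2r_0$ the true step is
$$X'=\mathcal R_\vartheta\big(X+E_\omega(X)\big)+O(1/N).$$
Here $E_\omega=O(N^{-1/2})$ with derivatives in $(X,\omega)$, and $\det(I+DE_\omega)=1+O(1/N)$. It follows that $\operatorname{div}E_\omega=O(1/N)$, and that
$$|X'|^2=|X|^2+e(X)+O(1/N),\qquad e=2X\cdot E_\omega .$$

Let $e_j(X)=\frac1{2\pi}\int_0^{2\pi}e(\mathcal R_\phi X)\exp(-ij\phi)\,d\phi$. By the divergence theorem, $e_0=O(1/N)$. For $j\ne0$, the $C^1$ norm of $e_j$ in $(X,\omega)$ is $O(N^{-1/2}|j|^{-4})$. Since $\beta k_0\in\mathcal K$, the series
$$g_\omega=\sum_{j\ne0}\frac{e_j}{1-\exp(ij\vartheta)}$$
defines a real function that is $O(N^{-1/2})$ in $C^1$. It solves $g_\omega-g_\omega\circ\mathcal R_\vartheta=e-e_0$. Consequently
$$|X'|^2+g_{\omega+1/N}(X')=|X|^2+g_\omega(X)+O(1/N).$$

Choose $r_1\le1/4$ so that $|X|\le r_0/2$ initially. If $c_1\le1/8$ is small enough, induction gives $|X|\le r_0$ for $c_1N$ steps, and the reference slope stays in $[-1/4,1/4]$. In particular, $u$ remains bounded. ∎

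*Proof of Theorem 9.* In the medium $\mathfrak n_N$, consider the rays that start outside the layers, have $\frac12\le|\xi|<1$ and $\xi_z>0$, and satisfy the hypotheses of Lemma 11 for the next layer. Call them *accelerated*.

For each starting height $z$ outside the layers, they fill a set of $(x\bmod1,\xi)$ of measure at least $c_2>0$, independently of $N$. Indeed, the admissible slopes form a fraction $2r_1+o(1)$ of $[-1/8,1/8]$. For each slope, the admissible $x$ form a fraction $2r_1$ of a period. For $d\ge3$, the parameter $\beta$ is independent of the slope, and $\mathcal I$ has positive measure.

Put $T=c_1N^2/8$. Along accelerated rays, $1/2\le dz/dt\le2$. They cross at least $c_1N/16-1$ layers by time $T$, and at most $c_1N$ layers by time $2T$. By Lemma 11, there is $c_3>0$ such that
$$|\xi(T)-\xi(0)|\ge c_3,\qquad|\xi(2T)-\xi(0)|\ge c_3 .\tag{22}$$

For a positive integer $m$, put $\lambda=mN^2/2\pi$. The medium $\mathfrak n_{N,m}=\mathfrak n_N(\lambda x,\lambda z)$ is defined on $\mathbb T^d$. In it, (22) holds with $T$ replaced by
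$$t=T/\lambda=\pi c_1/(4m),$$
which does not depend on $N$. By (18), for fixed $m$ and $s<3/4$,
$$\|\mathfrak n_{N,m}-1\|_{C^s}\lesssim m^sN^{2s-3/2}\log N\longrightarrow0\qquad(N\to\infty).\tag{23}$$

We now superpose these media. Fix $s_j\uparrow3/4$ and a small $\epsilon'>0$. We construct
$$\mathfrak n^{(j)}=1+\sum_{i\le j}(\mathfrak n_{N_i,m_i}-1)$$
by induction, so that the layers of the $i$-th term occupy a set of $z\in[0,2\pi]$ of measure at most $2^{-i}$.

Suppose that $\mathfrak n^{(j-1)}$ is given. It equals $1$ outside finitely many slabs of total thickness at most $1$. Choose $m_j\ge j$ so large that the $4t_j$-neighbourhood of these slabs has total thickness at most $2$, where $t_j=\pi c_1/(4m_j)$. Then choose $N_j$ so large that the new layers are thin enough and, by (23),
$$\|\mathfrak n_{N_j,m_j}-1\|_{C^{s_j}}\le2^{-j}\epsilon'.$$

Rays that start outside this neighbourhood do not meet the older layers before time $2t_j$. So in the smooth medium $\mathfrak n^{(j)}$, estimate (22) holds at times $t_j$ and $2t_j$ on a set whose measure is bounded below independently of $j$. By Lemma 1 with $\rho=1$ and by (1), there are $\rho_0,c_0>0$ depending only on $d$, and some $K_j\ge1/t_j$, such that
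$$\mathcal E_{K_j}(t_j,\rho_0K_j)\ge2c_0\quad\text{in the medium }\mathfrak n^{(j)}.$$

This quantity involves finitely many solutions, and each depends continuously on the medium in $L^\infty$. We take all later $N_i$ so large that the remaining terms together change it by at most $c_0$. The limit $\mathfrak n=\lim\mathfrak n^{(j)}$ lies in $C^s$ for every $s<3/4$. If $\epsilon'$ is small enough, $p=1/\mathfrak n-1$ has all the stated properties. ∎

## 5. Conclusion and Discussion

In dimensions two and higher, the regularity threshold for frequency locality is $3/4$, on both the Sobolev and the Hölder scale. Above it, a windowed propagator attains any fixed mean squared accuracy with $O((Kt^s)^d)$ coefficients per driving frequency. The same holds for media of bounded variation and small contrast, which gives a basis for the experiments on weak discontinuities in [1]. Below the threshold, the medium of Theorem 9 forces windows of radius comparable to $K$ along a sequence of time steps tending to zero. This obstruction applies to every windowed model, whatever its architecture or training data.

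The estimates are averages over driving frequencies, like the training loss of the WFP, and do not bound the error for each plane wave separately. Three questions remain open: the endpoint $s=3/4$, jumps of large contrast, and constants explicit enough to select a window in practice.

## Appendix A. Proof of Lemma 8

Let $Q_0=|v|^2/2$ and $Q\in\{P,H\}$. Then $Q=Q_0+\frac12\sum_jv_jb\,p\,b\,v_j$ with $b\in\{1,\chi\}$. The quadratic forms of $Q$ and $Q_0$ are comparable, so
$$\|\langle v\rangle(Q-\zeta)^{-1}\langle v\rangle\|_\infty\lesssim|\operatorname{Im}\zeta|^{-1}$$
for $\zeta$ in bounded sets. By a *cutoff* we mean a smooth function on $[0,\infty)$ that is constant near infinity. The Helffer–Sjöstrand formula [19] writes a cutoff of $Q$ as a constant plus an integral of resolvents, with a compactly supported weight that is $O(|\operatorname{Im}\zeta|^\infty)$.

**Commutators.** As in (4), for $|z|\le h$,
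$$\|p(\cdot+z)-p\|_{L^2}^2\lesssim h^{2s}\|p_1\|_{H^s}^2+h\|\nabla p_2\|_{L^1}\lesssim\mathcal Nh .$$
For a cutoff $\omega$, computing the kernel in Fourier variables therefore gives
$$\|[p,\omega(Q_0)]\|_2^2\lesssim\mathcal N^{-1}\int|\hat p(q)|^2\min(1,h^2|q|^2)\,dq\lesssim h .\tag{24}$$
By the resolvent identity, for any second cutoff $g$,
$$\|\langle v\rangle[\omega(Q_0),g(Q)]\|_2\lesssim h^{1/2},\qquad\|g(Q)-g(Q_0)\|_\infty\lesssim\epsilon .\tag{25}$$

**Disjoint supports.** If $\omega$ and $g$ have disjoint supports, then
$$\|\langle v\rangle\,\omega(Q_0)\,g(Q)\|_2\lesssim h^{1/2}.\tag{26}$$
To see this, choose cutoffs $\tilde\omega$ and $\tilde g$ with disjoint supports, equal to $1$ on the supports of $\omega$ and $g$ respectively. Then
$$\omega(Q_0)g(Q)\big(1-\tilde\omega(Q_0)\tilde g(Q)\big)=\omega(Q_0)\,[\tilde\omega(Q_0),g(Q)]\,\tilde g(Q).$$
By (25), $\|\tilde\omega(Q_0)\tilde g(Q)\|_\infty\le1/2$ for small $\epsilon$. Inverting the last factor on the left and using (25) again proves (26). The first assertion of Lemma 8 is a special case, after taking adjoints.

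**The difference $P-H$.** Choose $\theta_1\in C_c^\infty(-2,4)$ equal to $1$ on $[-1,3]$, and $\theta_2\in C_c^\infty(-3,5)$ equal to $1$ on $[-2,4]$, both with values in $[0,1]$. Put $\chi_1=\varphi(v/4)$, so that $1-\chi=(1-\chi)(1-\chi_1)$. For $b\in\{1,\chi\}$ and either $Q$,
$$\|(1-\chi_1)v_j\theta_2(Q)\|_2+\|(1-\chi)\,p\,b\,v_j\theta_2(Q)\|_2\lesssim h^{1/2}.$$
The first bound is (26). The second follows from it, from (24), and from the identity $(1-\chi_1)p=p(1-\chi_1)+[p,\chi_1]$. Now
$$2(P-H)=\sum_jv_j\big[(1-\chi_1)(1-\chi)p+\chi p(1-\chi)(1-\chi_1)\big]v_j .$$
The two bounds and their adjoints give
$$\|\theta_2(P)(P-H)\theta_2(H)\|_1\lesssim h,\tag{27}$$
$$\|\langle v\rangle^{-1}(P-H)\theta_2(H)\|_2+\|\theta_2(P)(P-H)\langle v\rangle^{-1}\|_2\lesssim h^{1/2}.\tag{28}$$

**Conclusion.** Let $\Delta=\theta_1(P)-\theta_1(H)$. Then
$$\Delta=\Delta\,\theta_2(H)+\theta_1(P)\big(\theta_2(P)-\theta_2(H)\big).$$
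The Helffer–Sjöstrand formula, the resolvent identity and (28) show that $\|\Delta\|_2\lesssim h^{1/2}$.

Let $J=\theta_1(P)\theta_1(H)$. By (27), $\|PJ-JH\|_1\lesssim h$. For $t'\le t$, Duhamel's formula gives $e^{it'P/h}J-Je^{it'H/h}=O_1(Ct)$. By (4) and Lemma 7,
$$\|F(P)J-JF(H)\|_2^2\lesssim t .$$
Since $h\le t$, the second assertion of Lemma 8 follows from
$$F(P)-F(H)=\big(F(P)J-JF(H)\big)+F(P)\Delta+\Delta F(H).\qquad∎$$
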